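# Second-Order Efficiency of Non- and Semi-Parametric Maximum Likelihood Estimators in Smooth Models

Claude

*Autonomous unpublished manuscript*

We consider models whose parameter is a finite measure, possibly with a Euclidean component, and whose scores have counting process form. We assume boundedness, smoothness, a positive at-risk function and non-singular information. Cox's model with bounded covariates on a finite interval is an example. Using the implicit function theorem, and no entropy conditions, we show that the likelihood equations have a locally unique consistent solution with a second-order von Mises expansion.

We then prove the Fisher–Rao theorem for this solution. When risks are averaged over certain smooth local priors, no estimator of a smooth functional improves on a suitably bias-adjusted maximum likelihood estimator in the $n^{-2}$ term of the mean squared error. An estimator with the same bias does equally well only if it differs from that estimator by $o(1/n)$. A corresponding result holds for smooth, bounded, symmetric bowl-shaped losses. The choice of a smooth discrete extension of the model affects only the bias.

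*Key Words and Phrases:* non-parametric maximum likelihood, second-order efficiency, von Mises expansion, implicit function theorem, Cox model.

*Mathematics classification:* Primary: 62G20, 62G05. Secondary: 62N02, 62C10.

## 1. INTRODUCTION

GILL (1989) asked why non-parametric maximum likelihood estimators (NPMLEs) so often behave like their parametric counterparts. His explanation, completed in GILL & VAN DER VAART (1993), was that the NPMLE solves the likelihood equation of every smooth submodel through it, and that the von Mises method converts this fact into asymptotic efficiency. The first-order theory has since been developed by VAN DER VAART (1995), MURPHY (1995), PARNER (1998), ZENG & LIN (2010) and many others.

That theory gives no reason to prefer maximum likelihood. One-step, sieve and Bayes estimators are often efficient too. So are the different NPMLEs which arise from different ways of extending a continuous model to discrete parameters.

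In parametric models the tie is broken by the next term of the risk. FISHER (1925) claimed that maximum likelihood is best to second order. Precise versions were proved by RAO (1963), GHOSH & SUBRAMANYAM (1974), EFRON (1975), PFANZAGL & WEFELMEYER (1978) and BICKEL, GÖTZE & VAN ZWET (1985). (Some of these authors call the same order the third.)

We prove such a theorem for an infinite-dimensional parameter, under conditions (A)–(C) of Section 3. In its simplest form it reads as follows. Let $\theta_n^*$ be the bias-corrected NPMLE of a smooth functional $\theta$, and let $R$ denote mean squared error averaged over one of the smooth priors $\Pi$ of Section 4. Then every estimator $T_n$ whose bias is uniformly $o(1/n)$ satisfies

$$R(T_n)=\frac1n\int V_1\,d\Pi+\frac1{n^2}\int V_2\,d\Pi+(1+o(1))\,E(T_n-\theta_n^*)^2+o(n^{-2}).$$

Here $V_1$ is the usual information bound, and $V_2$ is a second bound determined by the model. Thus the NPMLE attains the second bound, and is essentially the only estimator to do so. Theorem 2 drops all conditions on the bias of $T_n$, and Theorem 3 treats other losses. The results apply in particular to Cox's partial likelihood estimator and to the Kaplan–Meier estimator.

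The reason is again the likelihood equations. A perturbation of the data distribution which is orthogonal to all scores leaves their solution unchanged. Hence every term in the quadratic part of the NPMLE contains a score as a factor. Integration by parts shows that such a term, once centred, is asymptotically uncorrelated with *every statistic*. No competitor can therefore remove any of it.

This argument needs a second-order expansion. Gill showed that the implicit function theorem is usually unavailable for the likelihood equations under the supremum norm. On the line, $p$-variation norms restore differentiability (DUDLEY & NORVAIŠA, 1999). We proceed differently, and regard the unknown as a density with respect to the observed counting measure. It then has to be controlled at only $O(n)$ points, and moment bounds suffice. Theorem 1 accordingly needs no Donsker class, no bounded variation and no ordering of the sample space.

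The closest earlier result we know is that of NEWEY & SMITH (2004). By multinomial approximation they show that bias-corrected empirical likelihood has the smallest higher-order variance among certain estimators in moment models. CHENG & KOSOROK (2008) show that the mean of the profile posterior is within $O_P(1/n)$ of the NPMLE. The comparison made here depends on identifying terms of that order. Second derivatives of functionals on general models were studied by PFANZAGL (1985) and ROBINS et al. (2008). The second-order minimax theory of GOLUBEV & LEVIT (1996) and DALALYAN, GOLUBEV & TSYBAKOV (2006) concerns a different regime, in which the second term is larger than $n^{-2}$ and is governed by smoothing.

Our results have three restrictions. They are local: as in Cramér's parametric theory, "the NPMLE" means the consistent solution of the likelihood equations. They do not cover models such as interval censoring, in which the unknown measure cannot be estimated at rate $\sqrt n$. Finally, they compare averaged risks, since superefficiency rules out a pointwise bound for all estimators.

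## 2. VON MISES CALCULUS WITH BOUNDED KERNELS

### 2.1. Smooth functionals

Write $M(S)$ for the finite positive measures on a standard Borel space $S$, and $\mu f$ for $\int f\,d\mu$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation norm of a measure, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

**DEFINITION 1.** A real function $G(\mu;z)$ of $\mu\in M(S)$ and an auxiliary variable $z$ is *smooth* if there are jointly measurable kernels $G^{(j)}(\mu;z,t_1,\dots,t_j)$, $j\ge0$, with $G^{(0)}=G$, each bounded when $\|\mu\|$ is bounded, such that

$$G^{(j)}(\nu;z,\mathbf t)-G^{(j)}(\mu;z,\mathbf t)=\int_0^1\!\!\int G^{(j+1)}(\mu+a(\nu-\mu);z,\mathbf t,t')\,(\nu-\mu)(dt')\,da .$$

The kernels are derivatives in the directions of point masses, so they are symmetric in the $t_i$. No continuity in $z$ or in the $t_i$ is required. For instance $G(\mu;z)=\mu\{z\}$ is smooth.

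By the product and chain rules, smoothness is preserved by:

- sums, products and composition with a $C^\infty$ function;
- integration of an auxiliary variable against $\mu$, or against a fixed kernel of bounded mass;
- substitution of $e^{h(Q;t)}\int N_x(dt)\,Q(dx)$ for $\mu(dt)$, where $h$ is smooth in $Q$ and $N$ is a kernel of bounded mass.

In each case the first derivative is built from smooth functions by the same operations, and induction gives the higher ones.

### 2.2. A moment lemma

Let $\mathbb P_n$ be the empirical distribution of a sample $X_1,\dots,X_n$ from $P$. We say that $G$ *vanishes to order $m$* if $|G(Q;z)|\le C\|Q-P\|^m$ for all probability measures $Q$ and all $z$. Although $\|\mathbb P_n-P\|$ need not tend to zero, smooth functionals behave as if it were of order $n^{-1/2}$. Bounds of this type are known; compare CHASSAGNEUX, SZPRUCH & TSE (2022).

**LEMMA 1.** *If $G(Q)$ is smooth and vanishes to order $m\ge1$, then $EG(\mathbb P_n)=O(n^{-m/2})$, and $\|G(\mathbb P_n)\|_p=O(n^{-m/2})$ for every $p<\infty$. The constants depend only on $m$, $p$ and the bounds on the kernels.*

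**PROOF.** Put $\xi_i=\delta_{X_i}-P$ and $Q_a=P+a(\mathbb P_n-P)$. Taylor's formula gives

$$G(\mathbb P_n)=n^{-m}\sum_{i_1,\dots,i_m}\int_0^1\frac{(1-a)^{m-1}}{(m-1)!}\,G^{(m)}(Q_a)[\xi_{i_1},\dots,\xi_{i_m}]\,da ,$$

where the brackets denote integration of the kernel. Fix a term, and let $A$ be the set of indices occurring in it exactly once, with $|A|=l$.

If $\emptyset\ne A'\subset A$ and $Q_a$ is replaced by the probability measure $Q_a-(a/n)\sum_{i\in A'}\xi_i$, the term has expectation zero: integrate out one $X_i$ with $i\in A'$. So its expectation is unchanged if we take the alternating sum of these modifications over all $A'\subset A$. That sum is an $l$-th order difference with increments of norm at most $2/n$, and is therefore $O(n^{-l})$.

There are $O(n^{(m+l)/2})$ terms with $|A|=l$. They contribute $O(n^{-(m+l)/2})$ in all, which proves the first assertion. For the second, apply the first to $G^p$ with $p$ even. □

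## 3. THE LIKELIHOOD EQUATIONS

### 3.1. Models and examples

The observations are independent and identically distributed in a standard Borel space $\mathcal X$. The parameter is a finite measure $\Lambda$ on another such space $\mathcal T$. Let $B$ be the space of bounded measurable functions on $\mathcal T$. Fix $\Lambda_0$ and put

$$\Lambda_h=e^h\Lambda_0,\qquad \mathcal U=\{\Lambda_h: h\in B,\ \|h\|<r\}.$$

We decrease $r>0$ when necessary. Our conditions are the following.

**(A)** Each $x\in\mathcal X$ determines measurably a measure $N_x$ on $\mathcal T$, a sum of a bounded number of unit point masses. The law $P_{\Lambda_h}$ of one observation has a positive density $p_h$ with respect to $P_{\Lambda_0}$, with $p_0=1$. For $k\in B$, the derivative of $\log p_{h+\epsilon k}(x)$ at $\epsilon=0$ is $s_{\Lambda_h,k}(x)$, where

$$s_{\Lambda,k}(x)=\int k\,dN_x-\int k(t)\,Y_x(\Lambda;t)\,\Lambda(dt) \tag{1}$$

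and $Y_x(\Lambda;t)$ is a smooth function of $\Lambda\in M(\mathcal T)$, with auxiliary variable $(x,t)$.

**(B)** The function $y_\Lambda(t)=P_\Lambda Y(\Lambda;t)$ is bounded below by a positive constant when $\Lambda=\Lambda_0$.

**(C)** If $k\in B$ and $s_{\Lambda_0,k}=0$ almost surely, then $k=0$ $\Lambda_0$-almost everywhere.

Specifying $Y$ outside $\mathcal U$ is a smooth *extension of the score functions*, as Gill recommended. It need not come from a likelihood.

Write $N_Q=\int N_x\,Q(dx)$ and $N_n=N_{\mathbb P_n}$. The likelihood equations, $\mathbb P_ns_{\Lambda,k}=0$ for all $k\in B$, read

$$N_n(dt)=\mathbb P_nY(\Lambda;t)\,\Lambda(dt). \tag{2}$$

We look for a solution in

$$\mathcal N_n=\{e^hN_n/y_{\Lambda_0}:\|h\|\le\delta\},$$

where $\delta>0$ is small and fixed. Let $\hat\Lambda_n$ be the solution in $\mathcal N_n$ if there is exactly one, and $\Lambda_0$ otherwise.

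A Euclidean parameter $\vartheta$ with score $\dot\ell$ is included by adding to $\mathcal T$ one point $j$ for each coordinate. Put $\Lambda\{j\}=e^{\vartheta_j}$, $N_x\{j\}=1$ and $Y_x(\Lambda;j)=e^{-\vartheta_j}(1-\dot\ell_j(x))$. Only the values of $Y$ on $\mathcal U$ and $\mathcal N_n$ matter, so logarithms and reciprocals may be modified smoothly outside the ranges in which they are used.

**EXAMPLE 1.** *Censored data and Cox's model.* Let $\Lambda$ be a continuous cumulative hazard on $[0,\tau]$. Let $N_x$ record the observed failure, if any, and let $A_x(t)$ be the at-risk indicator, with $PA(\tau)>0$. With a bounded covariate process $Z_x$, take $Y_x=A_xe^{\vartheta'Z_x}$ on $[0,\tau]$. Then (A) and (B) hold, and (C) is non-singularity of Cox's information matrix.

Equations (2) give the estimators of COX (1972) and Breslow or, without covariates, that of Nelson and Aalen. The discrete log likelihood is concave in $\vartheta$ and the logarithms of the jumps, so an isolated solution is its unique global maximizer.

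**EXAMPLE 2.** *Other discrete extensions.* Replacing the exponential in that likelihood by a product integral changes the log likelihood by a term of the form $\int\chi(x,t,\vartheta,\Lambda\{t\})\,\Lambda(dt)$. The jumps of the measures in $\mathcal N_n$ are $O(1/n)$ on $[0,\tau]$, so $\chi$ may be taken smooth. This extension is therefore covered as well. In the same way the Kaplan–Meier estimator is a smooth functional of the Nelson–Aalen estimator.

**EXAMPLE 3.** *Gamma frailty.* In the model of CLAYTON & CUZICK (1985), take clusters of bounded size, bounded covariates and frailty variance $\sigma>0$. For a cluster with $D$ observed failures,

$$Y_x(\Lambda;t)=\frac{(1+\sigma D)\sum_lA_l(t)e^{\vartheta'Z_l(t)}}{1+\sigma\int_0^\tau\sum_lA_le^{\vartheta'Z_l}d\Lambda}.$$

Conditions (A) and (B) hold if someone is at risk at $\tau$ with positive probability. Condition (C) is the non-singularity studied by MURPHY (1995) and PARNER (1998).

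### 3.2. Existence and expansion

For a symmetric kernel $g$ on $\mathcal X^2$ put

$$U_n(g)=n^{-1}\sum_{i<i'}g(X_i,X_{i'}).$$

We call $g$ *centred* if it has mean zero in each argument. In that case $EU_n(g)^2=\frac{n-1}{2n}\iint g^2\,dP\,dP$.

**THEOREM 1.** *Assume (A)–(C). There are $r,\delta>0$ such that the following hold uniformly over the true parameter $\Lambda\in\mathcal U$.*

*(i) Equations (2) have exactly one solution in $\mathcal N_n$, except with probability $O(n^{-a})$ for every $a$.*

*(ii) Let $\theta$ be a smooth functional on $M(\mathcal T)$, and $\hat\theta_n=\theta(\hat\Lambda_n)$. There are a bounded function $\psi=\psi_\Lambda$ of mean zero and a bounded centred kernel $b=b_\Lambda$ such that, with $\beta(\Lambda)=\frac12\int b(x,x)\,P_\Lambda(dx)$,*

$$n(\hat\theta_n-\theta(\Lambda))=n\mathbb P_n\psi+W_n,\qquad \|W_n-\beta-U_n(b)\|_p=O(n^{-1/2}) \tag{3}$$

*for every $p<\infty$.*

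**PROOF.** Write $P=P_\Lambda$ and $y=y_\Lambda$. By (A), $p_h$ and $y_{\Lambda_h}$ are infinitely differentiable in $h$ for the supremum norms. So $y$ is bounded away from zero on $\mathcal U$ if $r$ is small.

*Step 1: the information operator.* Differentiating $\int p_h\,dP_{\Lambda_0}=1$ gives $Ps_{\Lambda,l}=0$ for all $l\in B$, that is, $N_P=y\Lambda$. Differentiating once more gives

$$Ps_{\Lambda,k}s_{\Lambda,l}=\int l\,(Jk)\,y\,d\Lambda,\qquad Jk(t)=k(t)+\int\kappa(t,t')k(t')\,\Lambda(dt'), \tag{4}$$

where $\kappa(t,t')=PY^{(1)}(\Lambda;t,t')/y(t)$ is bounded.

Take first $\Lambda=\Lambda_0$. An $L_2(\Lambda)$ solution of $Jk=0$ is bounded, and so vanishes by (4) and (C). By the Fredholm alternative $J$ is invertible, and $J^{-1}-I$ has a square integrable kernel $\bar\rho$. Let $*$ denote composition of kernels with respect to $\Lambda$, and put

$$\rho=-\kappa+\kappa*\kappa+\kappa*\bar\rho*\kappa .$$

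This kernel is bounded, and at *every* point

$$\kappa+\rho+\kappa*\rho=0=\kappa+\rho+\rho*\kappa. \tag{5}$$

For instance, the left side equals $\kappa*(\kappa+\bar\rho+\kappa*\bar\rho)*\kappa$, whose middle factor vanishes almost everywhere.

The bounded kernels, composed with respect to $\Lambda_0$ and with a unit adjoined, form a Banach algebra. In it $J$ is an infinitely differentiable function of $h$, invertible at $h=0$. Hence, for small $r$, (5) has a solution for all $\Lambda\in\mathcal U$, uniformly bounded and smooth in $h$. In particular $J$ has a uniformly bounded inverse on $B$.

*Step 2: an approximate solution.* For $h\in B$ put

$$\Lambda_{Q,h}=e^hN_Q/y,\qquad \Phi(Q,h)(t)=e^{h(t)}\,QY(\Lambda_{Q,h};t)/y(t)-1 .$$

Then $\Phi(P,0)=0$. For probability measures $Q$ and bounded sets of $h$, the derivative of $\Phi$ in $h$ is $J+O(\|Q-P\|+\|h\|)$ in operator norm. Define

$$h_0(Q)=0,\qquad h_{m+1}(Q)=h_m(Q)-J^{-1}\Phi(Q,h_m(Q)). \tag{6}$$

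By Section 2.1, $h_m(Q)(t)$ and $\Phi(Q,h_m(Q))(t)$ are smooth in $Q$. The mean value theorem and induction give

$$\|h_m(Q)\|\le C_m\|Q-P\|,\qquad\|\Phi(Q,h_m(Q))\|\le C_m\|Q-P\|^{m+1}. \tag{7}$$

*Step 3: the exact solution.* Let $\mathcal T_n$ be the finite set of atoms of $N_n$. Suppose $G(Q;t_1,\dots,t_j)$ is smooth and vanishes to order $m$. For even $p$, the functional $\int G(Q;\cdot)^p\,dN_Q^{\otimes j}$ is smooth and vanishes to order $mp$. Each atom of $N_n$ has mass at least $1/n$. So Lemma 1 and Markov's inequality give

$$\Pr\Big\{\max_{\mathcal T_n^j}|G(\mathbb P_n;\cdot)|>n^{1/4-m/2}\Big\}=O(n^{j-p/4}) \tag{8}$$

for every even $p$. We discard finitely many events of this kind.

The measure $\Lambda_{\mathbb P_n,h}$ solves (2) if and only if $\Phi(\mathbb P_n,h)=0$ on $\mathcal T_n$. This is an equation in $\mathbb R^{\mathcal T_n}$, to which we give the maximum norm. Its derivative at $h=0$ is $J_n=I+\Phi_n+K_n$. Here $\Phi_n$ is multiplication by $\Phi(\mathbb P_n,0)$, and $K_n$ has kernel $\kappa_{\mathbb P_n}$ with respect to $N_n/y$, where

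$$\kappa_Q(t,t')=QY^{(1)}(N_Q/y;t,t')/y(t).$$

Let $R_n$ have kernel $\rho$ with respect to $N_n/y$. Then $K_n+R_n+K_nR_n$ has kernel

$$\kappa_Q(t,t')+\rho(t,t')+\int\kappa_Q(t,w)\rho(w,t')\,N_Q(dw)/y(w)$$

at $Q=\mathbb P_n$. This expression is smooth in $Q$, and vanishes to order one by (5). From (8) we obtain $\|J_n(I+R_n)-I\|=O(n^{-1/4})$. Hence, for large $n$, the square matrix $J_n$ is invertible, with $\|J_n^{-1}\|$ bounded by a constant.

The second derivative of $\Phi$ in $h$ is bounded on bounded sets. So there is a $\delta>0$, independent of $n$ and $\Lambda$, such that $h\mapsto h-J_n^{-1}\Phi(\mathbb P_n,h)$ has Lipschitz constant at most $\frac12$ on $\{\|h\|\le2\delta\}$. By (7) and (8), on $\mathcal T_n$,

$$\|h_3(\mathbb P_n)\|\le n^{-1/4},\qquad\|\Phi(\mathbb P_n,h_3(\mathbb P_n))\|\le n^{-7/4}.$$

The contraction principle gives exactly one zero in that ball, and it lies within $O(n^{-7/4})$ of $h_3(\mathbb P_n)$. Decreasing $r$ until $\|\log(y_\Lambda/y_{\Lambda_0})\|\le\delta/2$ on $\mathcal U$ proves (i).

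*Step 4: the expansion.* Put $\phi(Q)=\theta(\Lambda_{Q,h_3(Q)})$. Both $\hat\theta_n$ and $\phi(\mathbb P_n)$ are bounded, so Step 3 gives $\|\hat\theta_n-\phi(\mathbb P_n)\|_p=O(n^{-7/4})$. Let $\psi$ and $b$ be the centred versions of $\phi^{(1)}(P)$ and $\phi^{(2)}(P)$. For probability measures $Q$,

$$\phi(Q)=\theta(\Lambda)+Q\psi+\tfrac12\iint b\,dQ\,dQ+O(\|Q-P\|^3). \tag{9}$$

The remainder is smooth, so by Lemma 1 it is $O(n^{-3/2})$ in $L_p$ at $Q=\mathbb P_n$. Separating the diagonal of the double sum gives (3). □

**REMARK 1.** Approximating an inverse by the population resolvent is a standard device for integral equations (ANSELONE, 1971). Working at the data points to avoid entropy conditions has a precedent in entropic optimal transport (RIGOLLET & STROMME, 2025).

### 3.3. The second derivative and the extension problem

Let $\mathcal S=\mathcal S_\Lambda$ be the closure in $L_2(P_\Lambda)$ of the scores (1). Let $\mathcal S^\perp$ be its orthogonal complement among the functions of mean zero. Write

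$$g[f,f']=\iint g(x,x')f(x)f'(x')\,P_\Lambda(dx)P_\Lambda(dx').$$

The least favourable direction is $k_\Lambda=J^{-1}(\theta^{(1)}(\Lambda;\cdot)/y_\Lambda)\in B$. By (4), $Ps_{\Lambda,k_\Lambda}s_{\Lambda,l}=\int\theta^{(1)}l\,d\Lambda$ for all $l\in B$. Thus $s_{\Lambda,k_\Lambda}$ is the efficient influence function.

**PROPOSITION 1.** *In Theorem 1, $\psi=s_{\Lambda,k_\Lambda}$ almost surely, and*

$$b[f,f']=0\qquad\text{for all } f,f'\in\mathcal S^\perp. \tag{10}$$

*Up to a $P_\Lambda\otimes P_\Lambda$-null set, $b$ does not depend on how $Y$ and $\theta$ are extended outside $\mathcal U$.*

**PROOF.** Let $f$ be bounded with $Pf=0$, and let $Q=(1+\epsilon f)P$. Consider solutions $\Lambda'=e^g\Lambda$, with $\|g\|=O(\epsilon)$, of

$$Qs_{\Lambda',l}=0\qquad\text{for all } l\in B. \tag{11}$$

One exists for small $\epsilon$. Indeed the iteration (6) then converges to a zero $h=O(\epsilon)$ of $\Phi(Q,\cdot)$, and $dN_Q/dN_P=1+O(\epsilon)$, so we may take $\Lambda'=\Lambda_{Q,h}$.

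Conversely, for any such solution, $h=\log(y/QY(\Lambda';\cdot))$ is $O(\epsilon)$ and satisfies $\Lambda'=\Lambda_{Q,h}$ and $\Phi(Q,h)=0$. The derivative of $\Phi$ is close to $J$, so (7) gives $\|h-h_3(Q)\|=O(\epsilon^4)$. By (9),

$$\theta(\Lambda')=\theta(\Lambda)+\epsilon P\psi f+\tfrac12\epsilon^2b[f,f]+O(\epsilon^3). \tag{12}$$

Equations (11) and the left side of (12) involve only points of $\mathcal U$. This proves the last assertion.

Expanding (11) gives $Ps_{\Lambda,g}s_{\Lambda,l}=\epsilon Pfs_{\Lambda,l}+O(\epsilon^2)$. For $l=k_\Lambda$ the left side is $\theta(\Lambda')-\theta(\Lambda)+O(\epsilon^2)$. Comparison with (12) identifies $\psi$.

If $f\in\mathcal S^\perp$, then $\Lambda'=\Lambda$ solves (11), so $b[f,f]=0$. By polarization, (10) holds for bounded $f$ and $f'$.

It remains to show that bounded functions are dense in $\mathcal S^\perp$. For any bounded $f$ of mean zero, (1) gives $|Pfs_{\Lambda,l}|\le C\int|l|\,d\Lambda$. Hence $Pfs_{\Lambda,l}=\int lwy\,d\Lambda$ for some bounded $w$. By (4), the projection of $f$ on $\mathcal S$ is the bounded function $s_{\Lambda,J^{-1}w}$. Its projection on $\mathcal S^\perp$ is therefore bounded too, and such projections are dense. □

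We can now define the two bounds:

$$V_1(\Lambda)=P_\Lambda\psi^2,\qquad V_2(\Lambda)=\tfrac12\iint b^2\,dP_\Lambda\,dP_\Lambda .$$

An extension enters (3) only through the diagonal of $b$, which gives the following.

**COROLLARY 1.** *Let $\hat\theta_n$ and $\hat\theta_n'$ come from two smooth extensions of the same model and functional, both satisfying (A)–(C). Then $n(\hat\theta_n-\hat\theta_n')$ converges in every $L_p$ to the constant $\beta(\Lambda)-\beta'(\Lambda)$.*

**EXAMPLE 1, continued.** Write $f\odot f'$ for the kernel $f(x)f'(x')+f'(x)f(x')$, and $dM_x=dN_x-Y_x\,d\Lambda$. For $\theta=\Lambda[0,\tau]$ without covariates, (12) gives $b=-\int y^{-2}(A-y)\odot dM$. The martingale isometry yields

$$V_1=\int_0^\tau\frac{d\Lambda}{y},\qquad V_2=\int_0^\tau\frac{1-y}{y^2}\,d\Lambda .$$

For a scalar Cox coefficient, let $m_1(t)$ be the mean of $Z(t)$ under the weights $Y(t)/y(t)$, and let $m_2,m_3$ be the corresponding central moments. Put $I_j=\int_0^\tau m_jy\,d\Lambda$ and

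$$\iota=\int_0^\tau m_2\,dN+\int_0^\tau Y\{(Z-m_1)^2-m_2\}\,d\Lambda-I_2 .$$

Expanding the partial likelihood equation as in (12) gives

$$b=-I_2^{-1}\Big\{\int_0^\tau\frac{Y(Z-m_1)}{y}\odot dM+\iota\odot\psi+\tfrac12I_3\,\psi\odot\psi\Big\}.$$

Each term has a score, $dM$ or $\psi$, as one factor, in accordance with (10).

## 4. SECOND-ORDER OPTIMALITY OF THE NPMLE

Throughout this section (A)–(C) hold and $\theta$ is smooth.

### 4.1. Smooth priors

A prior which is to detect terms of order $n^{-2}$ must contain the least favourable direction exactly, and must also be spread in all other directions. The map $h\mapsto k_{\Lambda_h}$ is a vector field on a ball of $B$, with bounded derivatives of all orders. Let $\mathrm{Fl}_a$ be its local flow. Its trajectories are universal least favourable submodels in the sense of VAN DER LAAN & GRUBER (2016).

**DEFINITION 2.** Take $e_1,e_2,\dots\in B$ with $\sum\|e_j\|\le1$ and with dense linear span in $L_2(\Lambda_0)$. Take $\|h_*\|<r$ and a sufficiently small $\eta>0$. Let $u_0,u_1,\dots$ be independent, with continuously differentiable densities $q_j$ which vanish outside $[-\eta,\eta]$ and have finite Fisher information. The law $\Pi$ of

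$$\Lambda=\Lambda_{h(u)},\qquad h(u)=\mathrm{Fl}_{u_0}\Big(h_*+\sum_{j\ge1}u_je_j\Big),$$

is called a *smooth prior*.

Such priors exist in every neighbourhood of every point of $\mathcal U$. Fix one. From now on $E$ and $\|\cdot\|_p$ refer to the joint law of $u$ and the sample $\mathbf X$, and $E_\Lambda$ is expectation given $\Lambda$.

Write $P_u$ for the law of one observation, and put

$$\partial_j=\partial/\partial u_j,\qquad s_j=\partial_j\log p_{h(u)},\qquad\gamma_j=q_j'(u_j)/q_j(u_j),\qquad\gamma=E(\gamma_0\mid\Lambda).$$

The functions $s_j$, $\theta$ and $V_1$ have bounded partial derivatives in $u$ of every order. By construction we may take $\psi=s_0$. Then $\partial_j\theta=P_u\psi s_j$, and in particular $\partial_0\theta=V_1$.

If $G(u,\mathbf X)$ and $\partial_jG$ are bounded, integration by parts in $u_j$ gives

$$E(G\,n\mathbb P_ns_j\mid\mathbf X)=-E(\partial_jG+\gamma_jG\mid\mathbf X). \tag{13}$$

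This is the identity behind the van Trees inequality (GILL & LEVIT, 1995). Bayes risks have long been used to prove second-order results in parametric models; see LEVIT (1980) and BICKEL, GÖTZE & VAN ZWET (1985).

Let $\mathbb H$ be the Hilbert space of symmetric kernels $g_u(x,x')$, centred under $P_u$, with squared norm $E\,g_u(X_1,X_2)^2$. Let $\mathcal G\subset\mathbb H$ be the linear span of the kernels

$$s_j\odot v,\qquad v=\chi(u)(f-P_uf), \tag{14}$$

where $j\ge1$, $f$ is bounded and $\chi$ is a polynomial in finitely many coordinates. The construction in Theorem 1 is continuous in $h$, so $b\in\mathbb H$.

**LEMMA 2.** *The kernel $b$ lies in the closure of $\mathcal G$, and $\|E(U_n(b)\mid\mathbf X)\|_2\to0$.*

**PROOF.** We first show that for each $u$ the scores $s_j$, $j\ge1$, span a dense subspace of $\mathcal S$.

In the equation $yJk=\theta^{(1)}$ defining $k_{\Lambda_h}$, the argument $h$ enters only through the measures $\Lambda_h$ and $P_{\Lambda_h}$. Their derivatives in a direction $e$ have total variation at most $C\int|e|\,d\Lambda_0$. So the derivative of $k_{\Lambda_h}$ in direction $e$ has supremum norm at most $C'\int|e|\,d\Lambda_0$.

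By Gronwall's inequality, the derivative of $\mathrm{Fl}_{u_0}$ therefore extends to an operator on $L_2(\Lambda_0)$ within $O(\eta)$ of the identity. For small $\eta$ it is invertible. Hence the functions $\partial_jh(u)$, $j\ge1$, have dense span. The map $k\mapsto s_{\Lambda,k}$ is $L_2$-continuous by (4), and the claim follows.

Let $g$ be the projection of $b$ on the orthogonal complement of $\mathcal G$ in $\mathbb H$. Polynomials in $u$ are dense in $L_2$. So for almost every $u$ we have $g_u[s_j,f]=0$ for all $j\ge1$ and all indicators $f$ of a countable generating algebra. By symmetry, $g_u\in\mathcal S^\perp\otimes\mathcal S^\perp$. By (10), $g$ is orthogonal to $b$, and hence $g=0$.

For a kernel (14),

$$U_n(s_j\odot v)=n\,\mathbb P_ns_j\,\mathbb P_nv-\mathbb P_n(s_jv).$$

Applying (13) with $G=\mathbb P_nv$ gives

$$E(U_n(s_j\odot v)\mid\mathbf X)=-E\big(\mathbb P_n(\partial_jv+s_jv)+\gamma_j\mathbb P_nv\mid\mathbf X\big).$$

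Now $P_uv=0$, and so $P_u(\partial_jv+s_jv)=\partial_jP_uv=0$. The right side is thus $O(n^{-1/2})$ in $L_2$. Since $\|U_n(g)\|_2\le\|g\|_{\mathbb H}$ for all $n$ and all $g\in\mathbb H$, convergence to zero extends to the closure of $\mathcal G$. □

### 4.2. Squared error

Let $R(T_n)=E(T_n-\theta(\Lambda))^2$. For $c\in L_2(\Pi)$, an *NPMLE adjusted by $c$* is an estimator

$$\hat\theta_n^c=\hat\theta_n+C_n/n,$$

where the statistics $C_n$ satisfy $\|C_n-c(\Lambda)\|_2\to0$.

If $c$ is smooth, Theorem 1 allows $C_n=c(\hat\Lambda_n)$. Polynomials in finitely many values $\Lambda(A)$ are smooth and dense in $L_2(\Pi)$. A diagonal argument therefore gives an adjustment for every $c$.

**THEOREM 2.** (Second-order efficiency.) *Assume (A)–(C), let $\theta$ be smooth and let $\Pi$ be a smooth prior. There are numbers $\epsilon_n\to0$ such that every estimator $T_n$ of finite risk satisfies, with $D_n=n(T_n-\hat\theta_n)$,*

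$$\Big|\,n^2R(T_n)-n\!\int\! V_1\,d\Pi-\!\int(V_2-\gamma^2)\,d\Pi-\|D_n+\beta-\gamma\|_2^2\,\Big|\le\epsilon_n(1+\|D_n\|_2). \tag{15}$$

*Consequently:*

*(i) The infimum of $R$ over all estimators is*

$$n^{-1}\int V_1\,d\Pi+n^{-2}\int(V_2-\gamma^2)\,d\Pi+o(n^{-2}).$$

*A sequence of estimators attains it to within $o(n^{-2})$ if and only if it is an NPMLE adjusted by $\gamma-\beta$.*

*(ii) If $E_\Lambda D_n\to c$ in $L_2(\Pi)$, so that $T_n$ and $\hat\theta_n^c$ have the same bias to order $1/n$, then*

$$R(T_n)=R(\hat\theta_n^c)+(1+o(1))\,E(T_n-\hat\theta_n^c)^2+o(n^{-2}).$$

**PROOF.** By (3), $n(T_n-\theta)=n\mathbb P_n\psi+W_n+D_n$. We expand the square. First,

$$E(n\mathbb P_n\psi)^2=n\int V_1\,d\Pi,\qquad EW_n^2\to\int(\beta^2+V_2)\,d\Pi .$$

Next, $\partial_0W_n=-n(V_1+\mathbb P_n\partial_0\psi)$. This has mean zero, since differentiating $P_u\psi=0$ gives $P_u\partial_0\psi=-V_1$. So (13) and (3) give

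$$E(W_n\,n\mathbb P_n\psi)=-E\gamma_0W_n\to-\int\beta\gamma\,d\Pi .$$

Finally, $D_n$ is a function of $\mathbf X$ alone. By (13) with $G=1$,

$$E(D_n\,n\mathbb P_n\psi)=-ED_n\gamma_0=-ED_n\gamma .$$

By the Cauchy–Schwarz inequality,

$$|ED_n(W_n-\beta)|\le\|D_n\|_2\,\|E(W_n-\beta\mid\mathbf X)\|_2 .$$

The last factor does not involve $T_n$, and tends to zero by (3) and Lemma 2. Adding the terms and completing the square gives (15).

Statement (i) follows because $\|D_n\|_2\le\|D_n+\beta-\gamma\|_2+\|\beta-\gamma\|_2$.

Under the hypothesis of (ii),

$$\|D_n+\beta-\gamma\|_2^2=\|D_n-c\|_2^2+\|c+\beta-\gamma\|_2^2+o(1).$$

Also $\|D_n-c\|_2=n\|T_n-\hat\theta_n^c\|_2+o(1)$. Subtracting (15) for $\hat\theta_n^c$ from (15) for $T_n$ proves (ii). □

In particular, the posterior mean under any smooth prior is an adjusted NPMLE.

The bias can be removed without reference to a prior. Let $m=\lfloor\sqrt n\rfloor$, divide the first $m^2$ observations into $m$ blocks of size $m$, and let $\bar\theta_m$ be the average of the $m$ block NPMLEs. Put

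$$\theta_n^*=\hat\theta_n-\frac mn(\bar\theta_m-\hat\theta_{m^2}).$$

**COROLLARY 2.** *The bias of $\theta_n^*$ is $o(1/n)$ uniformly on $\mathcal U$. If $T_n$ has the same property, then for every smooth prior*

$$R(T_n)=\frac1n\int V_1\,d\Pi+\frac1{n^2}\int V_2\,d\Pi+(1+o(1))\,E(T_n-\theta_n^*)^2+o(n^{-2}).$$

**PROOF.** Apply (3) to $m(\bar\theta_m-\hat\theta_{m^2})$. The linear terms cancel, and the $m$ independent terms $U_m(b)$ have an average of order $m^{-1/2}$. So this statistic tends to $\beta$ in mean square, uniformly on $\mathcal U$. Hence $\theta_n^*$ has the stated bias and is an NPMLE adjusted by $-\beta$. Now use (15) and Theorem 2(ii). □

### 4.3. Other loss functions

Let $L$ be even, non-constant and non-decreasing on $[0,\infty)$. Suppose that $L$ and each of its derivatives are bounded. With $\zeta$ standard normal, put

$$R_L(T_n)=EL(\sqrt n(T_n-\theta)),\qquad\lambda(\Lambda)=E_\zeta L''(\sqrt{V_1}\,\zeta).$$

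If $V_1>0$, then $\lambda=E_\zeta\,\zeta L'(\sqrt{V_1}\zeta)/\sqrt{V_1}>0$.

**THEOREM 3.** *In the setting of Theorem 2, suppose that $V_1$ is bounded away from zero on $\mathcal U$, and let $L$ be as above.*

*(i) Some adjusted NPMLE has risk $R_L$ within $o(1/n)$ of the infimum over all estimators.*

*(ii) If $D_n^2$ is uniformly integrable and $E_\Lambda D_n\to c$ in $L_2(\Pi)$, then*

$$n\{R_L(T_n)-R_L(\hat\theta_n^c)\}=\tfrac12E\lambda(D_n-c)^2+o(1).$$

In (ii) the same adjusted NPMLE serves for every $L$.

**PROOF.** Put $Z_n=\sqrt n(\hat\theta_n-\theta)$, so that

$$\sqrt nZ_n=n\mathbb P_n\psi+W_n,\qquad\partial_jZ_n=-\sqrt n\,\partial_j\theta .$$

Write $A_n\simeq A_n'$ if $\|E(A_n-A_n'\mid\mathbf X)\|_2\to0$.

*Step 1: Stein's equation.* Let $F(u,z)$ be bounded, with bounded partial derivatives of every order. Primes denote derivatives in $z$. Put

$$\bar F(u)=E_\zeta F(u,\sqrt{V_1}\zeta),\qquad\tilde F(u,z)=\int_0^1E_\zeta F'\big(u,az+\sqrt{(1-a^2)V_1}\,\zeta\big)\,da .$$

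This is the standard solution of Stein's equation $z\tilde F-V_1\tilde F'=F-\bar F$. The function $\tilde F$ has the same boundedness properties as $F$, and its Gaussian mean is $\overline{F'}$. If $F$ is odd in $z$, then $\bar F=0$ and $\tilde F$ is even.

Evaluate all these functions at $(u,Z_n)$. Applying (13) with $j=0$ and $G=\tilde F$ gives

$$\sqrt n\,E(F-\bar F\mid\mathbf X)=E\big(\tilde F\,(W_n-\gamma_0)-\partial_0\tilde F\mid\mathbf X\big), \tag{16}$$

where $\partial_0\tilde F$ is taken with $z$ fixed. The right side is bounded in $L_2$, so $F\simeq\bar F$. Approximation by polynomials extends this to

$$\chi F\simeq\chi\bar F\qquad\text{for every square integrable }\chi(u). \tag{17}$$

*Step 2: the derivative of the posterior risk.* Let $f=\widetilde{L'}$, an even function of $z$. By (16) and (3),

$$\sqrt nL'(Z_n)\simeq f\,(\beta-\gamma_0)-\partial_0f+f\,U_n(b). \tag{18}$$

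To treat the last term, take $g=s_j\odot v$ as in (14). Apply (13) with $G=f\,\mathbb P_nv$, and discard terms of order $n^{-1/2}$ as in Lemma 2. This gives

$$f\,U_n(g)\simeq F\sqrt n\,\mathbb P_nv,\qquad F=(\partial_j\theta)f'.$$

Since $F$ is odd, Stein's equation gives

$$F\sqrt n\,\mathbb P_nv=\tilde F\,\mathbb P_nv\,(n\mathbb P_n\psi+W_n)-\sqrt nV_1\tilde F'\,\mathbb P_nv .$$

Here $\|W_n\mathbb P_nv\|_2\to0$. Apply (13) with $j=0$ and $G=\tilde F\,\mathbb P_nv$. The terms in $\tilde F'$ cancel, and the only other term which does not tend to zero is $-\tilde F\,\mathbb P_n\partial_0v$. Since $P_u\partial_0v=-P_u\psi v$, (17) yields

$$f\,U_n(g)\simeq\overline{f''}\,(P_u\psi s_j)(P_u\psi v)=\tfrac12\overline{f''}\,g[\psi,\psi].$$

Both ends are bounded linear functions of $g\in\mathbb H$, uniformly in $n$. By Lemma 2 the relation holds for $g=b$.

It now follows from (17) and (18) that $\sqrt nL'(Z_n)\simeq\mu_0(u)$ for a fixed square integrable $\mu_0$. Put $\mu=E(\mu_0\mid\Lambda)$.

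*Step 3: comparison of risks.* Suppose $D_n^2$ is uniformly integrable. Taylor's formula gives

$$n\{R_L(T_n)-R_L(\hat\theta_n)\}=E\,D_n\sqrt nL'(Z_n)+\tfrac12E\,D_n^2L''(Z_n)+o(1),$$

since the remainder is at most $C\,ED_n^2\min(1,|D_n|/\sqrt n)$. By (17), $E(L''(Z_n)-\lambda\mid\mathbf X)$ tends to zero in probability, and it is bounded. Together with Step 2 this gives

$$n\{R_L(T_n)-R_L(\hat\theta_n)\}=E(\mu D_n+\tfrac12\lambda D_n^2)+o(1). \tag{19}$$

Subtracting the same formula for $\hat\theta_n^c$ proves (ii). Formula (19) also shows that the NPMLE adjusted by $-\mu/\lambda$ is optimal among sequences with $D_n^2$ uniformly integrable.

*Step 4: arbitrary estimators.* Let $\Gamma_n=E(1+|W_n|+|\gamma_0|\mid\mathbf X)$. By (3), $\Gamma_n^2$ is uniformly integrable.

Apply (16) to $F(z)=L(z+a)-L(z)$, and write $a_1=\min(|a|,1)$. Both $|\tilde F|$ and $|\partial_0\tilde F|$ are at most $Ca_1$. As a function of $a$, $\bar F$ is even and non-decreasing in $|a|$, by Anderson's lemma. Its second derivative at zero is $\lambda$, which is bounded away from zero, and its third derivative is bounded. Hence $\bar F\ge c_0a_1^2$ for some $c_0>0$. So, for a constant $K$ and all $a$,

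$$E\big(L(Z_n+a)-L(Z_n)\mid\mathbf X\big)\ge c_0a_1\big(a_1-K\Gamma_n/\sqrt n\big).$$

Given any $T_n$, replace it by $\hat\theta_n$ wherever $|D_n|>K\Gamma_n$. By the last inequality, this does not increase the posterior risk on $\{K\Gamma_n\le\sqrt n\}$. The complementary event has probability $o(1/n)$, and $L$ is bounded. So the risk increases by at most $o(1/n)$. The new $D_n^2$ is uniformly integrable, and Step 3 gives (i). □

**NOTE 1.** In the examples, the distributions of the censoring times and covariates are held fixed throughout $\mathcal U$. The bounds therefore apply even to estimators which know these distributions.

**NOTE 2.** First-order efficient estimators can fall strictly short of the bound. In the scalar Cox model, take one Newton step for the partial likelihood from an estimator $\tilde\vartheta_n$ with $\sqrt n(\tilde\vartheta_n-\hat\vartheta_n)\to N(0,\sigma^2)$. Then $D_n$ converges in distribution to $I_3\sigma^2\zeta^2/(2I_2)$. By (15) and Fatou's lemma, its $n^{-2}$ risk coefficient exceeds that of the NPMLE with the same bias by at least $\int I_3^2\sigma^4/(2I_2^2)\,d\Pi$.

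**NOTE 3.** The point $\Lambda_0$ serves only to select a solution of (2). Any bounded estimator which equals $\hat\theta_n$ except with probability $o(n^{-2})$ has the same risks to the order considered. By Theorem 1(i), this includes Cox's partial likelihood estimator, truncated at a sufficiently large constant. For a non-concave likelihood, such as that of Example 3, we have not shown that the global maximizer has this property.
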